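# Discounted Ranks or Absolute Priorities: A Representation Theorem for Total Markov Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern proposed a qualitative Markov assumption as a way of combining belief revision with belief update. To use it, they assumed an algebra of plausibility values. We ask what the assumption implies without that algebra. Take a finite, strongly connected system in which some state can persist. Suppose that an agent totally preorders the histories of each length between each pair of states, is not indifferent throughout, and ignores common prefixes and suffixes. We prove that either the agent gives some class of first or last transitions absolute priority, or its ordering agrees, up to the breaking of ties, with a discounted sum $\sum_i\delta^i c(e_i)$ of real transition ranks. In the absence of such priorities, $\delta>0$ is unique, and rank differences are unique up to a positive factor. No continuity, solvability or Archimedean assumption is used. With an Archimedean postulate added, the representation is exact, and a single indifference about the timing of an abnormality forces $\delta=1$, the case of additive $\kappa$-rankings.

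## 1 INTRODUCTION

An agent who is surprised by an observation has to decide where in its picture of the past to put the surprise. The two standard theories of belief change give opposite advice. *Revision* [Alchourrón, Gärdenfors, and Makinson 1985] holds the world fixed and blames the agent's earlier beliefs. *Update* [Katsuno and Mendelzon 1991] keeps the earlier beliefs and blames a recent change. Consider the owner of a car who finds its fuel tank unexpectedly empty. The tank may have leaked a moment ago, or the car may have been borrowed and returned some time before. We would like the owner to be able to weigh one explanation against the other.

Friedman and Halpern [1996] showed how this can be done. They put a plausibility measure on the runs of a system, assume that it is Markovian, and change beliefs by conditioning. Their model has a second ingredient as well: plausibilities are combined by a commutative, associative and strictly monotonic operation $\otimes$. The main example is addition of ranks in the sense of Spohn [1988]. The algebra does much of the work. Commutativity, for instance, is what makes the owner in Kautz's [1986] stolen-car story agnostic about the time of the theft.

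This leaves open what the Markov assumption itself says. Friedman and Halpern observed that, if the state space may be enlarged, it yields no new postulates about beliefs in the current state. They concluded that one should study comparisons of transitions and of sequences of transitions. We take such comparisons as primitive, and impose one postulate. Two accounts of what happened between known states are compared in the same way, whatever is known to have happened before and after.

We show that this postulate is enough to produce numbers. Call an agent *committed* if at some state it prefers one class of first steps regardless of what follows, as update does, or one class of last steps regardless of what came before, in the spirit of revision. Our main theorem concerns nontrivial total orderings on a finite, strongly connected system with a self-transition. It says that an uncommitted agent has a unique $\delta>0$ and essentially unique ranks $c(e)$ with the following property. Of two histories with the same length and endpoints, one with a smaller value of

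$$c(e_0)+\delta c(e_1)+\delta^2c(e_2)+\cdots$$

is strictly more plausible. If $\delta<1$, the agent leans toward update and places abnormalities late. If $\delta>1$, it leans toward revision and places them early. If $\delta=1$, it adds ranks. Apart from tie-breaking, there is no other uncommitted Markovian way to weigh explanations.

Section 2 introduces Markov orderings. Section 3 states the theorem and shows that its qualifications are needed. Sections 4 and 5 contain the proof. Section 6 gives an exact representation under an Archimedean postulate. It also treats beliefs about the current state, when $\delta<1$ or when $\delta=1$ and the representation is exact. Section 7 reviews related work, and Section 8 concludes.

## 2 MARKOV ORDERINGS

A *system* is a finite directed graph with a set $\mathcal S$ of states and a set $T$ of possible transitions. Several transitions may join the same two states.

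> **Standing assumption:** The graph is strongly connected, and some state $o$ has a transition $\iota$ to itself.

We can therefore fix $k\ge1$ such that every state can be reached from every state in exactly $k$ steps.

A *history* is a finite, possibly empty, path. We write $|p|$ for its length and $pq$ for concatenation. A *cycle* is a history that ends where it starts, and a *loop* is a cycle at $o$. Histories are *parallel* if they have the same first state, last state and length. Parallel histories are rival explanations of the same pair of complete observations.

**Definition 2.1:** A *Markov ordering* consists of a total preorder $\preceq$ on each class of parallel histories, such that the following holds whenever the concatenations are defined.

**M.** $p\preceq q$ if and only if $xpy\preceq xqy$.

We write $\prec$ and $\sim$ for the strict and symmetric parts. The ordering is *nontrivial* if $p\prec q$ for some $p,q$. ∎

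As with ranks, smaller means more plausible. Given a set of parallel histories as evidence, the agent believes that one of its minimal members occurred. Totality is the usual semantic counterpart of the AGM postulates [Grove 1988]. Postulate M says that, given the states at both ends of an episode, its explanation depends neither on its date nor on the rest of the run.

**Example 2.2:** Each of the following is a Markov ordering.

(a) Take a Markovian plausibility measure over a totally ordered algebraic domain, in the sense of [Friedman and Halpern 1996]. Compare possible histories by the $\otimes$-products of their transition plausibilities. M follows from strict monotonicity.

(b) Order the transitions leaving each state linearly, and compare histories at their first disagreement. Orderings of this kind are used to model update [Friedman and Halpern 1994].

(c) Order the transitions entering each state linearly, and compare histories at their last disagreement. If staying put is preferred, this agent will accept any account of the earlier past in order to deny that the world has just changed.

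(d) Choose $\delta>0$ and $c:T\to\mathbb R$, and compare histories by their *discounted rank*

$$\kappa(e_0e_1\cdots e_{n-1})=\sum_{i<n}\delta^ic(e_i).$$

M follows from $\kappa(pq)=\kappa(p)+\delta^{|p|}\kappa(q)$. ∎

In (b) and (c), a single step can outweigh arbitrarily many others. We give this feature a name.

**Definition 2.3:** An *update commitment* is a partition of the transitions leaving some state into nonempty sets $A$ and $B$, such that $p\prec q$ whenever $p$ and $q$ are parallel, $p$ begins with a member of $A$, and $q$ begins with a member of $B$. A *revision commitment* is defined in the same way, using the transitions entering a state and the last steps of $p$ and $q$. An ordering with neither is *uncommitted*. ∎

Being uncommitted is a mild requirement. For each of finitely many partitions, it asks for one comparison that is an exception.

We use two symmetries. The converse of a Markov ordering is a Markov ordering. So is its *time reversal*, obtained by reversing all transitions and histories. Time reversal exchanges the two kinds of commitment, and in Example 2.2(d) it replaces $\delta$ by $1/\delta$.

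## 3 THE REPRESENTATION THEOREM

**Definition 3.1:** A *scale* for $\preceq$ is a pair $(\delta,c)$, with $\delta>0$, whose discounted rank takes different values on some parallel pair and satisfies

$$\kappa(p)<\kappa(q)\ \Longrightarrow\ p\prec q$$

for all parallel $p,q$. The scale is *exact* if the converse implication holds too. ∎

By totality, the displayed condition says that $\kappa$ is *monotone*: $p\preceq q$ implies $\kappa(p)\le\kappa(q)$.

**Theorem 3.2:** *Under the standing assumption, every nontrivial uncommitted Markov ordering has a scale $(\delta,c)$. If $(\delta',c')$ is another scale, with discounted rank $\kappa'$, then $\delta'=\delta$, and there is $\lambda>0$ such that*

$$\kappa'(p)-\kappa'(q)=\lambda\,(\kappa(p)-\kappa(q))$$

*for all parallel $p,q$.*

Every $\delta>0$ occurs. Take one state and transitions $0,\dots,m$, with $c(i)=i$ and $m\ge\max(\delta,1/\delta)$, and order histories by $\kappa$. For $i<m$, the two-step histories satisfy $(i,m)\succeq(i+1,0)$ and $(m,i)\succeq(0,i+1)$. Together with $i\prec i+1$, this rules out commitments.

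The scale need not be exact. In the same example with $\delta=1$, we may break ties lexicographically and obtain another uncommitted Markov ordering.

Finally, the hypothesis about commitments cannot be dropped.

**Example 3.3:** Take one state and three transitions $0$, $1$ and $*$. Encode a history by reading it from left to right. On reading a bit, write $0$ and append the bit to a buffer. On reading $*$, write $1$, then write out and empty the buffer. At the end, write out the buffer. Order histories of equal length lexicographically by their codes.

For two distinct histories, let $i$ be their first disagreement, and let $j$ be the first position at which exactly one has $*$. If there is no such $j$, or if both have $*$ somewhere between $i$ and $j$, the history with $0$ at $i$ is smaller. Otherwise the history without $*$ at $j$ is smaller. This description shows that M holds.

Suppose that $(\delta,c)$ is a scale. Subtracting a constant, we may assume that $0=c(0)\le c(1)\le c(*)$, and then $c(*)>0$. Since $0\,{*}^m\prec{*}\,0^m$ for all $m$, we have $\delta\le1/2$. Since $1\,0^{m+1}\prec0^{m+1}{*}$ for all $m$, we then have $c(1)=0$. But $0\,{*}\,{*}\prec1\,{*}\,0$ gives $\delta^2c(*)\le c(1)$, a contradiction. ∎

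## 4 THREE ATTITUDES TO TIME

We first divide all nontrivial Markov orderings, committed or not, into three types. Say that $\preceq$ *defers* if there are parallel loops $u,v$ with $ux\prec vy$ for all parallel loops $x,y$. Say that it *backdates* if its time reversal defers.

**Theorem 4.1:** *A nontrivial Markov ordering has exactly one of the following properties: it defers, it backdates, or it has a scale with $\delta=1$. If it has a scale with $\delta<1$, it defers. If it has a scale with $\delta>1$, it backdates.*

The proof starts with histories assembled from two cycles. We then show that two suitable loops control all the others.

**Lemma 4.2:** *Let $a\prec b$ be parallel cycles. At least one of the following holds.*

*(i) Of two words of equal length in $a$ and $b$, one with fewer $b$'s is strictly smaller.*

*(ii) For all sufficiently large $r$, we have $a^rb^m\prec b^ra^m$ for every $m\ge0$.*

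*(iii) For all sufficiently large $r$, we have $b^ma^r\prec a^mb^r$ for every $m\ge0$.*

**Proof:** Time reversal exchanges (ii) and (iii), so we may assume that $ab\preceq ba$. Moving a $b$ to the right then never increases a word, and neither does changing a $b$ to an $a$.

Suppose that (i) fails. Some word with $j$ occurrences of $b$ is then $\succeq$ a word with more. Sorting the two words in opposite directions, and changing any surplus $b$'s in the second to $a$'s, gives

$$b^ja^{l+1}\succeq a^lb^{j+1}$$

for some $l$. Since $a\prec b$, both $j$ and $l$ are positive. We claim that, for all $t\ge0$,

$$b^{tj}a^{l+t}\succeq a^lb^{t+tj}.\tag{1}$$

The case $t=0$ is trivial, and the induction step is

$$b^{tj}(b^ja^{l+1})a^t\succeq b^{tj}a^lb^{j+1}a^t\succeq b^{tj}a^{l+t}b^{j+1}\succeq a^lb^{t+tj+j+1}.$$

Put $J=lj$ and $H=Jj$. For $t=l$ and $t=J$, inequality (1) reads

$$(b^Ja^l)a^l\succeq a^lb^{J+l},\qquad b^Ha^{l+J}\succeq(a^lb^J)b^H.$$

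Apply the second of these $N$ times, move $b^H$ to the end, and apply the first $N$ times. This gives

$$b^Ha^{N(l+J)+2l}\succeq(a^lb^J)^Na^{2l}b^H=a^l(b^Ja^l)^Na^lb^H\succeq a^{2l}b^{N(l+J)+H}.$$

Hence, for each $r>\max(H,2l)$, we have $a^rb^m\prec b^ra^m$ for arbitrarily large $m$. The inequality passes from $m+1$ to $m$, because $a^rb^ma\preceq a^rb^{m+1}$ and a final $a$ can be cancelled. So (ii) holds. ∎

**Lemma 4.3:** *There are nonempty cycles $\alpha$ and $\beta$ such that every power of $\alpha$ is minimal, and every power of $\beta$ is maximal, in its parallel class.*

**Proof:** Break ties lexicographically, using a fixed order on $T$. The result is a Markov ordering with a unique maximal history in each class. By M, every segment of a maximal history is maximal. König's lemma gives an infinite path all of whose finite segments are maximal. It has at most $|\mathcal S|^2$ distinct segments of each length.

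An infinite word with a bounded number of distinct segments of each length is eventually periodic [Morse and Hedlund 1938]. Let $\beta$ be a period of our path. To obtain $\alpha$, use the converse ordering. ∎

**Lemma 4.4:** *There are parallel loops $a,b,h$, of some length $L>0$, with the following property. If $x$ is a loop of length $nL$, and $i,j\ge1$ satisfy $i+j\ge n+2$, then*

$$a^N\preceq h^ixh^j\preceq b^N,\qquad\text{where }N=n+i+j.$$

**Proof:** Let $g$ be a nonempty loop through the first states of $\alpha$ and $\beta$. Passing to powers, assume that $|g|=|\alpha|=|\beta|$. Write $g=\rho\tau$, where $\rho$ ends at the first state of $\beta$. The cycle $\gamma=\tau\rho$ satisfies $\gamma\preceq\beta$. If $\gamma\prec\beta$, apply Lemma 4.2 to this pair. Do the same for $\alpha$ in the converse ordering, and fix $r\ge1$ large enough for both applications.

Put $h=g^{r+1}$ and $b=\rho\beta^r\tau$. Then $b^N=\rho w\tau$, where

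$$w=(\beta^r\gamma)^{N-1}\beta^r.$$

Put $m=n(r+1)+1$. Maximality gives $\tau x\rho\preceq\beta^m$, so $h^ixh^j\preceq\rho w'\tau$, where

$$w'=\gamma^{i(r+1)-1}\beta^m\gamma^{j(r+1)-1}.$$

Both $w$ and $w'$ are words of $M=N(r+1)-1$ letters in $\gamma$ and $\beta$. It suffices to show that $w'\preceq w$. This is clear if $\gamma\sim\beta$. Otherwise we use the three cases of Lemma 4.2.

- In case (i), $w$ has $Nr\ge(2n+2)r>m$ occurrences of $\beta$.
- In case (ii), $w'\preceq\gamma^r\beta^{M-r}\prec\beta^r\gamma^{M-r}\preceq w$.
- In case (iii), $w'\preceq\beta^{M-r}\gamma^r\prec\gamma^{M-r}\beta^r\preceq w$.

The same construction with $\alpha$, in the converse ordering, gives $a$. ∎

**Proof of Theorem 4.1:** Take $a,b,h,L$ from Lemma 4.4, and let $\mathcal L$ be the set of loops whose length is divisible by $L$. Any parallel pair can be extended to a pair in $\mathcal L$ by a common prefix and suffix. If $a\sim b$, Lemma 4.4 and M would therefore make the ordering trivial. So $a\prec b$, and we apply Lemma 4.2.

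Suppose that (ii) holds. Given parallel loops $x,y$, append copies of $\iota$ so that they have length $nL$. With $N=2n+2$,

$$a^rh\,x\,h^{n+1}\preceq a^rb^N\prec b^ra^N\preceq b^rh\,y\,h^{n+1}.$$

Cancelling the suffix shows that the ordering defers, with $u=a^rh$ and $v=b^rh$. Symmetrically, it backdates if (iii) holds.

Suppose that (i) holds. We construct a scale with $\delta=1$ in three steps. We use the following observation, familiar from proofs of Hölder's [1901] theorem. If $x,y$ are cycles at the same state, then $xy$ and $yx$ are comparable, and swapping adjacent factors shows that

$$(xy)^n\text{ lies between }x^ny^n\text{ and }y^nx^n.\tag{2}$$

*Step 1: a value for loops.* Let $\mathcal B$ consist of the $x\in\mathcal L$ with $a^{|x|/L}\preceq x\preceq b^{|x|/L}$. It is closed under concatenation. It contains $h$, since $a^2\preceq h^2\preceq b^2$. For a word $w$ in $a$ and $b$, let $\#w$ be its number of $b$'s. For $x\in\mathcal B$, define

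$$V(x)=\sup\{\#w/n:w\preceq x^n\}=\inf\{\#w/n:x^n\preceq w\}.$$

To see that these agree, note that $w\preceq x^n$ and $x^{n'}\preceq w'$ imply $w^{n'}\preceq(w')^n$, so $\#w/n\le\#w'/n'$ by (i). Also, each $x^n$ lies between two words whose counts differ by at most one.

The function $V$ is monotone, with $V(a)=0$ and $V(b)=1$. If $w\preceq x^n$ and $w'\preceq y^n$, then by (2) one of $ww'$ and $w'w$ is $\preceq(xy)^n$. Upper bounds behave in the same way. Hence $V(xy)=V(x)+V(y)$ on $\mathcal B$.

For any $x\in\mathcal L$, Lemma 4.4 gives $h^ixh^i\in\mathcal B$ for large $i$. The value $V(h^ixh^i)-2iV(h)$ does not depend on the large $i$ chosen. It extends $V$ to a monotone function on $\mathcal L$.

*Step 2: an exchange identity.* Let $p,p'$ lead from $o$ to a state $s$, and let $q,q'$ lead from $s$ to $o$, with all four resulting loops in $\mathcal L$. We claim that

$$V(pq)+V(p'q')=V(pq')+V(p'q).\tag{3}$$

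By prefixing $p,p'$ and suffixing $q,q'$ with a large power of $h$, we may assume that all four loops are in $\mathcal B$. Put $x=qp'$ and $y=q'p$. By (2), the loop

$$p(xy)^nq=(pq\,p'q')^n\,pq$$

lies between

$$px^ny^nq=pq\,(p'q)^{n-1}\,p'q'\,(pq')^{n-1}\,pq\quad\text{and}\quad py^nx^nq=(pq')^n\,pq\,(p'q)^n.$$

Apply $V$, divide by $n$, and let $n\to\infty$. This proves (3).

*Step 3: ranks for transitions.* For each state $s$ and residue $i$ modulo $L$, choose a history $\tau_{s,i}$ from $s$ to $o$ with length congruent to $-i$. Take $\tau_{o,0}$ to be empty. If $p$ leads from $o$ to $s$ and $|p|\equiv i$, put $U(p)=V(p\tau_{s,i})$. This function is monotone. By (3), the difference $U(pe)-U(p)$ depends only on the transition $e$ and on $i$. Call it $c(e,i)$.

Let $e_0\cdots e_{n-1}\preceq f_0\cdots f_{n-1}$. Prefixing both with a history from $o$ of length congruent to $i$ gives

$$\sum_jc(e_j,i+j)\le\sum_jc(f_j,i+j).$$

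Sum over all residues $i$. We find that $c(e)=\sum_ic(e,i)$ defines a monotone rank with $\delta=1$. For the pair $a,b$, the inequality with $i=0$ is strict. So $(1,c)$ is a scale.

*The types are exclusive.* If $u,v$ witness deferring and $u',v'$ witness backdating, then $uv'\prec vu'\prec uv'$, which is impossible. Given any scale, choose parallel loops $p,q$ with $\kappa(p)<\kappa(q)$. If $\delta=1$, then for any parallel loops $u,v$ and large $m$ we have $uq^m\succ vp^m$ and $q^mu\succ p^mv$. Thus the ordering neither defers nor backdates. If $\delta<1$, then $\kappa$ is bounded, so $p\iota^m$ and $q\iota^m$ witness deferring for large $m$. The case $\delta>1$ follows by time reversal. ∎

## 5 MEASURING THE DISCOUNT

Until the final proof of this section, assume that $\preceq$ defers, with witnesses $u,v$, and has no update commitment. We construct a distance between runs by counting the intervals needed to get from one to the other. We then show that prefixing a transition multiplies all distances by the same factor.

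### 5.1 Intervals and Chains

Let $X_s$ be the countable set of infinite paths from $s$ that eventually repeat $\iota$ forever. Sufficiently long prefixes of two such paths are parallel, and by M their comparison does not depend on where we cut. This totally preorders $X_s$. Prefixing a history preserves and reflects the order.

If $z$ leads from $s$ to $t$, let $J(z)$ be the set of points of $X_s$ lying weakly between two points of $zX_t$. We call it an *interval of level* $|z|$. Two intervals are disjoint exactly when one of their generating sets lies strictly below the other. So $J(z)$ meets $J(z')$ if and only if $J(wz)$ meets $J(wz')$.

**Lemma 5.1:** *An interval of level $n+k$ meets at most two members of a pairwise disjoint family of intervals of level $n$.*

**Proof:** If $J(z')$ met three, it would have points strictly above and strictly below all of the middle one, $J(z)$. Extend $z$ by $k$ steps to a history $z''$ parallel to $z'$. If $z'\preceq z''$, then $z'x\preceq z''x\in J(z)$ for every $x$, so no point of $J(z')$ is above all of $J(z)$. If $z''\preceq z'$, no point is below all of it. ∎

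A *chain* of level $n$ from $x$ to $y$ is a sequence of level-$n$ intervals in which the first contains $x$, the last contains $y$, and consecutive members meet. Its union is convex in the order. Let $d_n(x,y)$ be the least number of members of such a chain. Let $N_n$ be the supremum of $d_n(x,y)$ over all states $s$ and all $x,y\in X_s$.

In a shortest chain, nonconsecutive members are disjoint. Also, all members other than the first and last lie between $x$ and $y$. Indeed, their union is convex and contains neither point. If it lay on the same side of both, the first or last member would contain both.

Prefixing a chain gives

$$d_{n+|w|}(wx,wy)\le d_n(x,y).\tag{4}$$

Joining two chains, or cutting one at a member containing $y$, gives

$$d_n(x,z)\le d_n(x,y)+d_n(y,z)\le d_n(x,z)+1\qquad(x\preceq y\preceq z).\tag{5}$$

**Lemma 5.2:** *Each $N_n$ is finite. There is $\delta\in(0,1)$ such that $N_n^{1/n}\to1/\delta$ and $N_n\ge\delta^{-n}$ for all $n$.*

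**Proof:** The level-one intervals cover $X_s$. If their intersection graph were disconnected, the unions of its components would be disjoint convex sets. Separating the lowest component from the rest would give an update commitment. So $N_1$ is finite.

Any two points of $J(z)$ lie between two points of the form $zx$ and $zy$. By (4), they are joined by a chain of level $|z|+m$ with at most $N_m$ members. Refining each member of a level-$n$ chain in this way gives $N_{n+m}\le N_nN_m$. By Fekete's subadditivity lemma, $N_n^{1/n}$ converges to its infimum, which we call $1/\delta$.

The intervals $J(u)$ and $J(v)$ are disjoint. The $2^m$ words of $m$ letters in $u$ and $v$ therefore give pairwise disjoint intervals of level $m|u|$. A chain from the lowest to the highest meets them all. By Lemma 5.1, $N_{m|u|+k}\ge2^{m-1}$, so $\delta<1$. ∎

### 5.2 A Self-Similar Distance

The series $\sum_nN_nt^n$ converges for $0<t<\delta$ and tends to infinity as $t\uparrow\delta$. By a diagonal argument, there is a sequence $t_j\uparrow\delta$ along which

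$$\mu(x,y)=\lim_{j\to\infty}\frac{\sum_nd_n(x,y)\,t_j^n}{\sum_nN_n\,t_j^n}\in[0,1]$$

exists for all $s$ and all $x,y\in X_s$. Bounded changes in the coefficients of the numerator do not affect this limit. So $\mu(x,y)=0$ when $x\sim y$, and (5) and (4) give

$$\mu(x,z)=\mu(x,y)+\mu(y,z)\quad(x\preceq y\preceq z),\qquad\mu(wx,wy)\le\delta^{|w|}\mu(x,y).\tag{6}$$

Let $D(z)=\sup_{x,y}\mu(zx,zy)$, which is the diameter of $J(z)$. Put $\eta(z)=\delta^{-|z|}D(z)$. By (6), we have $\eta(wz)\le\eta(z)\le1$.

**Lemma 5.3:** *There is $\varepsilon>0$ such that $\eta(z)\ge\varepsilon$ for every history $z$.*

**Proof:** Extend $z$ by $k$ steps to a history $z_1$ ending at $o$. The interval $J(z_1uv)$ lies between the points $x=z_1uu\iota^\infty$ and $y=z_1vv\iota^\infty$ of $J(z)$.

Fix $n$, and take a shortest level-$n$ chain with $N_n$ members, in some $X_s$. Alternate members form a disjoint family of size at least $N_n/2$. Prefix these intervals with an extension of $z_1uv$ by $k$ steps to $s$. We obtain at least $N_n/2$ disjoint intervals of level $|z|+2k+2|u|+n$ between $x$ and $y$. With $C=3k+2|u|$, Lemma 5.1 gives

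$$d_{|z|+C+n}(x,y)\ge N_n/4.$$

Since $x$ and $y$ do not depend on $n$, it follows that $\mu(x,y)\ge\delta^{|z|+C}/4$. ∎

The next lemma is the main step. If a transition shrank some distance by more than the factor $\delta$, the loss could be repeated until it contradicted Lemma 5.3.

**Lemma 5.4:** *If the transition $e$ ends at $s$, then $\mu(ex,ey)=\delta\mu(x,y)$ for all $x,y\in X_s$.*

**Proof:** Let $\theta$ be the infimum of $\mu(ex,ey)/(\delta\mu(x,y))$ over pairs with $\mu(x,y)>0$. By (6), it suffices to show that $\theta=1$. Suppose instead that $\theta<\theta'<1$. We claim that, for every history $z$, there is a history $w$ from $s$ to the first state of $z$ with

$$\eta(ewz)\le\theta'\eta(wz).\tag{7}$$

Suppose that the claim fails for $z$. Take any $x\prec y$ in $X_s$ with $m=\mu(x,y)>0$, and let $n$ be least such that $2\delta^n<m$. Then $n\ge1$ and $\delta^n\ge\delta m/2$. Intervals of level $n$ have diameter at most $\delta^n$, so a shortest chain from $x$ to $y$ has at least three members. One of them, $J(z')$, lies between $x$ and $y$.

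Extend $z'$ by $k$ steps to a history $w$ ending at the first state of $z$. Then $J(wz)$ lies between $x$ and $y$, and

$$D(wz)\ge\varepsilon\delta^{n+k+|z|}\ge\zeta m,\qquad\text{where }\zeta=\varepsilon\delta^{k+|z|+1}/2.$$

The function $\sigma(x',y')=\mu(ex',ey')-\theta\delta\mu(x',y')$ is nonnegative and additive along the order. Thus $\sigma(x,y)\ge\sigma(x',y')$ for all $x',y'\in J(wz)$. Taking a supremum and using the failure of (7), we get

$$\sigma(x,y)\ge D(ewz)-\theta\delta D(wz)\ge(\theta'-\theta)\,\delta\,\zeta m.$$

So every ratio in the definition of $\theta$ is at least $\theta+(\theta'-\theta)\zeta$. Since $\zeta$ does not depend on $x$ and $y$, this is a contradiction, and the claim holds.

By (7), every history $z$ yields a history $ewz$ with $\eta(ewz)\le\theta'\eta(z)$. Iterating drives $\eta$ to zero, contrary to Lemma 5.3. ∎

**Proof of Theorem 3.2:** By Theorem 4.1 and time reversal, there are two cases to consider.

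*Case 1: the ordering has a scale with $\delta=1$.* By Theorem 4.1, every scale then has $\delta=1$. Given two scales, consider the vectors

$$(\kappa(p)-\kappa(q),\ \kappa'(p)-\kappa'(q))$$

for parallel loops $p,q$. They form a subgroup of $\mathbb R^2$, and none has coordinates of strictly opposite signs. A subgroup containing two linearly independent vectors meets every open quadrant. So this subgroup lies on a line, which has positive slope because neither coordinate vanishes identically. Every parallel pair extends to a pair of loops, and uniqueness follows.

*Case 2: the ordering defers.* By (6), there is a monotone function $V$ on each $X_s$ such that $V(y)-V(x)=\mu(x,y)$ whenever $x\preceq y$. By Lemma 5.4, the number $c(e)=V(ex)-\delta V(x)$ does not depend on $x$. Therefore

$$V(px)=\kappa(p)+\delta^{|p|}V(x).$$

It follows that $\kappa$ is monotone. By Lemma 5.3, $V$ is not constant on $X_o$, so $\kappa$ distinguishes some parallel pair. Thus $(\delta,c)$ is a scale.

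Let $(\delta',c')$ be any scale. By Theorem 4.1, $\delta'<1$. The sum $V'(e_0e_1\cdots)=\sum_i(\delta')^ic'(e_i)$ is bounded and monotone on each $X_s$. By strong connectivity, it is constant on none of them. Put $\mu'(x,y)=|V'(x)-V'(y)|$. For some $C'>0$, every level-$n$ interval has $\mu'$-diameter between $(\delta')^n/C'$ and $C'(\delta')^n$. Using all members of a shortest chain for the upper bound, and alternate interior members for the lower bound, we get

$$\frac{(\delta')^n\,(d_n(x,y)-2)}{2C'}\le\mu'(x,y)\le C'(\delta')^nd_n(x,y).$$

Taking suprema shows that $N_n(\delta')^n$ is bounded above and away from zero. Hence $\delta'=\delta$. The same inequalities show that $\mu'(x,y)$ is within constant factors of $\limsup_n\delta^nd_n(x,y)$. So the distances of any two scales are within constant factors of each other. The distance of $(\delta,c)$ is $\mu$, because $V$ is bounded.

Let $\lambda>0$ be the largest constant such that $\mu'\ge\lambda\mu$ on every $X_s$. The discounted rank of $(\delta,c'-\lambda c)$ is monotone. If it distinguished a parallel pair, we would have a scale, whose distance $\mu'-\lambda\mu$ would be at least a positive multiple of $\mu$. This contradicts the choice of $\lambda$. So $\kappa'-\lambda\kappa$ is constant on each parallel class. ∎

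## 6 IMPLICATIONS FOR BELIEF CHANGE

A scale can miss distinctions that are negligible beside others. The following Archimedean postulate excludes them.

**A.** If $p\prec q$ are loops and $x,y$ are parallel loops, then for some $m\ge1$ either $p^mx\preceq q^my$ or $xp^m\preceq yq^m$.

**Corollary 6.1:** *A nontrivial uncommitted Markov ordering has an exact scale if and only if it satisfies A.*

**Proof:** Take a scale from Theorem 3.2. If it is not exact, there are loops $p\prec q$ with $\kappa(p)=\kappa(q)$. Any parallel loops with $\kappa(x)>\kappa(y)$ then violate A.

Conversely, if a scale is exact and $p\prec q$, then $\kappa(q^m)-\kappa(p^m)$ is a fixed positive multiple of $\sum_{i<m}\delta^{i|p|}$. For large $m$, the first alternative in A holds if $\delta\le1$, and the second holds if $\delta>1$. ∎

We can now return to the car. Let $a$ be an uneventful day, and let $b$ be a day on which the car is borrowed and returned. The owner learns that this happened on exactly one of two days. Which day should the owner suspect? M does not say. However, under the hypotheses below, the answer to this one question settles all questions of its kind.

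**Corollary 6.2:** *In a nontrivial uncommitted Markov ordering satisfying A, the same one of $ab\prec ba$, $ab\sim ba$ and $ab\succ ba$ holds for all parallel cycles $a\prec b$. The three cases correspond to $\delta<1$, $\delta=1$ and $\delta>1$.*

**Proof:** We have $\kappa(ba)-\kappa(ab)=(1-\delta^{|a|})(\kappa(b)-\kappa(a))$, and the scale is exact. ∎

Such an owner cannot regard borrowings as more plausible late and leaks, followed by refills, as more plausible early. An owner who is agnostic about the timing of even one abnormal episode compares all parallel histories by adding transition ranks. For these agents, a commutative algebra of plausibilities follows from one indifference.

So far we have compared explanations with a known last state. Beliefs about the current state require more comparisons. A *prior* extending a Markov ordering is an extension of it to a total preorder on the histories with each given first state and length, subject to two conditions.

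**P1.** $p\preceq q$ if and only if $xp\preceq xq$.

**P2.** $p\preceq q$ if and only if a most plausible one-step continuation of $p$ is $\preceq$ a most plausible one-step continuation of $q$.

P2 says that the passage of time, without new evidence, does not change the agent's view of the past.

**Theorem 6.3:** *Let a prior extend a Markov ordering with scale $(\delta,c)$. Suppose that $\delta<1$, or that $\delta=1$ and the scale is exact. Then there is a scale $(\delta,c')$ such that $c'\ge0$, every state has an outgoing transition of rank zero, and $\kappa'(p)<\kappa'(q)$ implies $p\prec q$ for all $p,q$ with the same first state and length.*

**Proof:** Fix a most plausible transition $f_s$ out of each state $s$. Write $\bar p$ for the last state of $p$, and $pF_m$ for the extension of $p$ by $m$ of the chosen transitions. By P1, P2 and induction, $p\preceq q$ implies $pF_m\preceq qF_m$, and $pF_m$ is a most plausible $m$-step continuation of $p$.

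Let $p\preceq q$. Choose $x$ of length $k$ so that $qF_mx$ is parallel to $pF_{m+k}$. Then $pF_{m+k}\preceq qF_{m+k}\preceq qF_mx$, and so

$$\kappa(pF_{m+k})\le\kappa(qF_mx).\tag{8}$$

Call $\varphi:\mathcal S\to\mathbb R$ *admissible* if $p\preceq q$ implies

$$\kappa(p)+\delta^{|p|}\varphi(\bar p)\le\kappa(q)+\delta^{|q|}\varphi(\bar q).$$

It suffices to find an admissible $\varphi$ and a constant $\lambda$ with

$$c(f_s)+\delta\varphi(\bar f_s)=\varphi(s)+\lambda\quad\text{for all }s.\tag{9}$$

For then we put $c'(e)=c(e)+\delta\varphi(t)-\varphi(s)-\lambda$ when $e$ leads from $s$ to $t$. The $\varphi$-terms telescope, so $\kappa'$ is monotone for the prior. In particular, $c'(e)\ge c'(f_s)=0$.

If $\delta<1$, let $\varphi(s)$ be the discounted rank of the infinite path of chosen transitions from $s$. It satisfies (9) with $\lambda=0$. Letting $m\to\infty$ in (8) shows that it is admissible.

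Now let $\delta=1$, with an exact scale. Regard each comparison $p\preceq q$ as an arc from $\bar p$ to $\bar q$ of weight $\kappa(p)-\kappa(q)$. By (8) with $m=0$, these weights are bounded above. We show that no closed walk has positive weight.

Suppose that $p_i\preceq q_i$ and $\bar q_i=\bar p_{i+1}$ for $1\le i\le r$, where $p_{r+1}=p_1$. By P1, we may assume that all these histories start at $o$ and have the same length. Choose $k$-step histories $\tau_i$ from $\bar q_i$ to $o$, and put

$$w_i=(q_1\tau_1)\cdots(q_{i-1}\tau_{i-1})(p_{i+1}\tau_i)\cdots(p_{r+1}\tau_r)\qquad(1\le i\le r+1).$$

The histories $w_iq_i$ and $w_{i+1}p_{i+1}$ are parallel and have equal rank. Hence $w_ip_i\preceq w_iq_i\sim w_{i+1}p_{i+1}$. It follows that $w_1p_1\preceq w_{r+1}p_1$, which gives $\sum_i\kappa(p_i)\le\sum_i\kappa(q_i)$, as required.

The supremum of the weights of walks ending at $s$ is therefore finite, and it defines an admissible function. Thus the admissible functions with $\varphi(o)=0$ form a nonempty closed convex set.

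This set is also bounded. Given states $s,t$, take $k$-step histories $x,y$ from $o$ to $s,t$, and parallel loops with $\kappa(a)<\kappa(b)$. The admissible function just found shows that $a^mx\prec b^my$ for some $m$. This comparison bounds $\varphi(s)-\varphi(t)$ above for every admissible $\varphi$.

By P2, replacing $\varphi$ with $s\mapsto c(f_s)+\varphi(\bar f_s)$ preserves admissibility. After subtracting the value at $o$, we have a continuous map of our compact convex set into itself. Brouwer's theorem gives a fixed point, which satisfies (9). ∎

Under these hypotheses, $\kappa'$ defines a real-valued ranking on finite-horizon events, by taking minima. Given any such evidence, the agent believes everything that this ranking believes, including propositions about the current state. When $\delta=1$, this is a Markovian $\kappa$-ranking of the kind used by Friedman and Halpern, with real ranks in place of integers.

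## 7 RELATED WORK

In the belief-change literature, an arithmetic of transitions is normally part of the model. This is so in [Friedman and Halpern 1996] and in Boutilier's [1995] generalized update. The same is true of Halpern's [2001] algebraic treatment of plausibilistic Bayesian networks. Hild and Spohn [2008] do derive ranks from qualitative data. They use iterated contraction to compare differences of ranks, and then apply the theory of difference measurement. We assume no comparison of differences.

The closest mathematical work concerns orderings of strings in rewriting theory. Scott [1994] showed that a total division ordering refines an ordering by letter weights. For orderings that compare lengths first, that weight is just the length, so our theorem concerns the next level of structure. Martin [1995] constructed families of orderings that are sensitive to the positions of letters. The two-letter case was analyzed by Martin and Scott [1997] and by Perlo-Freeman and Pröhle [1997], who proved Scott's conjecture on position-sensitive weights. Kobayashi [2004] studies related numerical invariants of well-ordered monoids.

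The emergence of a positional parameter for one state and two transitions should be credited to that line of work. We know of no earlier counterpart of Theorem 3.2 for arbitrary finite alphabets or for paths in a graph. Example 3.3 shows that a new obstruction appears with three letters. The one-state case of our theorem applies, in particular, to every degree-compatible monomial ordering in finitely many noncommuting variables, provided there are at least two. Such an ordering gives priority to a class of first or last letters, or else refines an essentially unique discounted weight.

In decision theory, Koopmans [1960, 1972] derived discounted utility from stationarity and independence conditions, together with continuity on a connected space of outcomes. Shakerinava and Ravanbakhsh [2022] obtain transition rewards and multipliers on a graph from preferences over lotteries. There, the von Neumann–Morgenstern axioms supply the numerical scale. We have neither a continuum of outcomes nor lotteries. On finite spaces, natural qualitative axioms often fail to give numerical representations [Kraft, Pratt, and Seidenberg 1959]. Here the unbounded length of histories takes the place of a rich outcome space.

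The ratio of power series in Section 5.2 is a device of Patterson [1976]. A similar ratio is used by Milnor and Thurston [1988] to construct constant-slope models of interval maps.

## 8 DISCUSSION

Friedman and Halpern wanted an agent that could trade a mistake about the past against a change in the world. We have shown that, for total orderings of parallel histories in the systems considered here, this aim and the Markov assumption almost determine the model. What remains free is a rank for each transition, one discount factor, and the treatment of ties.

Three questions remain open. First, we have not classified committed orderings, and Example 3.3 shows that they need not have a scale. Second, Theorem 6.3 does not cover beliefs about the current state when $\delta>1$, or when $\delta=1$ and the scale is inexact. In those cases we have a representation only for histories with common endpoints. Third, the proof relies throughout on totality and strong connectivity. The theorem can be applied separately to strongly connected components that meet its hypotheses, but it does not relate their discount factors, and it says nothing about partial orders.
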